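# On the Exact Capacity of Deep Random Networks for Classifying Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold capacity is the number of labeled sets of inputs that a linear readout can separate per neuron. Existing formulas assume that the neural responses are Gaussian or randomly rotated. We determine the capacity when the responses are computed by a nonlinear network with random weights. We first show that, for any well-spread labeled data set, the number of random neurons needed for linear separability is asymptotically the statistical dimension of a cone defined by the infinite-width kernel. This result concerns exact separability and covers ReLU and threshold units. We then evaluate the threshold for randomly oriented manifolds, finite or continuous, and for networks of any fixed depth. The answer is a variational formula with two scalar parameters per layer. The standard capacity formula is recovered when the input and hidden dimensions greatly exceed the number of manifolds. Outside this regime, it can overestimate the capacity by an arbitrarily large factor.

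## I. Introduction

How many neurons does a linear readout need in order to realize a given classification? For points in general position with random labels, Cover's answer is one neuron for every two points [1]. In perception, however, a label belongs to a whole set of inputs, such as all views of an object. Manifold capacity theory [2] answers the question for such sets, assuming that they are placed in the space of neural responses by independent random rotations. The theory has become a common tool for studying deep networks [3], although the responses of a nonlinear network do not satisfy its assumption.

To our knowledge, the capacity of such responses has remained undetermined even for one layer of random threshold units acting on clusters, a setting analyzed in [4] with a Hebbian readout. In this paper, we determine it for random networks of any fixed depth.

We use the data model of [2], but place it at the input of the network. A compact subset $\mathcal S$ of the unit sphere of $\mathbb R^D$, called the *shape*, is fixed. We are given $n$ manifolds $U_i\mathcal S\subset\mathbb R^d$ with labels $y_i\in\{\pm1\}$, where the $U_i\in\mathbb R^{d\times D}$ are independent random isometries. Finite shapes model clusters of noisy copies, and infinite shapes model continuous transformations.

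### A. Learning Formulation

The network has depth $L\ge1$ and activation $\sigma$. It maps a unit vector $x^0\in\mathbb R^d$ through $L-1$ normalized hidden layers,
$$
x^l=\frac{\sigma(F_lx^{l-1})}{\max\{\|\sigma(F_lx^{l-1})\|,\sqrt{d_l}/2\}}\in\mathbb R^{d_l},\qquad 1\le l<L. \tag{1}
$$
The maximum only serves to keep the map Lipschitz. The last layer has $k$ neurons and outputs $\phi(x^0)=(\sigma(\langle f_j,x^{L-1}\rangle))_{j\le k}$. All entries of the matrices $F_l$ and the vectors $f_1,f_2,\dots$ are independent standard Gaussian variables. The manifolds are *separable* if there are $w\in\mathbb R^k$ and $b\in\mathbb R$ with
$$
y_i\big(\langle w,\phi(U_is)\rangle+b\big)>0\qquad\text{for all } i\le n,\ s\in\mathcal S. \tag{2}
$$

### B. Performance Measure

Adding neurons preserves separability. The *critical width* $k^\star$ is the smallest $k$ for which (2) is feasible, and the *capacity* is the limit of $n/k^\star$. The critical width of an arbitrary finite labeled data set is defined in the same way.

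### C. Contributions

**(C.1)** We determine the critical width of one random layer on deterministic data (Theorem 1). The points must be separated and have a bounded Gram matrix, and each class must contain a fixed fraction of them. No model is imposed on the points or the labels, and the activation may be discontinuous.

**(C.2)** We compute the manifold capacity at every fixed depth when $d$ and the hidden widths are proportional to $n$ (Theorem 2).

**(C.3)** We identify two limits of the formula (Corollary 1). Wide layers give the formula of [2]. When the last layer is a large expansion, the same formula holds only after the linear part of the activation is deleted. The ratio of the two capacities can be arbitrarily large.

### D. Related Work

The replica calculation of [2] was extended to correlated Gaussian responses in [5]. Function-counting approaches to structured data appear in [6], [7]. For Gaussian linear maps, the separability threshold is a statistical dimension [8]–[10], and this threshold is universal over matrices with independent entries [11]. The Gaussian version of Theorem 1 is therefore known. Our contribution is its validity for nonlinear neurons, whose responses to different inputs are dependent and non-Gaussian.

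For nonlinear random networks, [12] gives sufficient widths for separation, without a sharp threshold. For independent Gaussian inputs and single-index labels, the maximum margin was computed in a Gaussian surrogate model in [13] and shown to be universal in [14]. Universality of regularized learning was proved in [15]. It was extended to dependent blocks of fixed size in [16], for weights restricted to a delocalized set. These results compare limiting margins or risks. They do not cover deterministic data or continuous manifolds, and a vanishing margin does not by itself exclude separability.

Several of our techniques come from earlier work. Replacing the rows of a penalized least-squares problem one at a time follows [17], [18]. The separate treatment of nearly sparse vectors follows [19]. Dhifallah and Lu [20] conjectured, for regression on noisy copies, that random features split into a linear part and a remainder correlated only within each group. Lemma 5 is a covariance form of this splitting, proved with the moment method of [21]. Applying the Gaussian min-max theorem [8], [22] layer by layer was used for deep random feature regression in [23].

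### E. Organization

Section II introduces the dual problem, and Section III lists the assumptions. Section IV states the results, and Section V gives examples. The proofs are in Section VI. Section VII concludes, and the appendix proves three technical lemmas.

## II. The Dual Problem with an Intuitive Explanation

Let $x_1,\dots,x_N$ be unit vectors entering the last layer, with label vector $y$. Let $\kappa(\rho)=\mathbb E[\sigma(Z)\sigma(Z')]$, where $Z,Z'$ are standard Gaussian with correlation $\rho$. Define $A\in\mathbb R^{k\times N}$, $K\in\mathbb R^{N\times N}$ and a cone $\mathcal U$ by
$$
A_{ji}=y_i\sigma(\langle f_j,x_i\rangle),\qquad K_{ii'}=y_iy_{i'}\kappa(\langle x_i,x_{i'}\rangle),\qquad \mathcal U=\{u\in\mathbb R^N_+:\langle y,u\rangle=0\}. \tag{3}
$$
For centered $\sigma$, the rows of $A$ are independent with mean zero and covariance $K$. The minimax theorem gives
$$
\max_{\|w\|\le1,\,b}\ \min_i\ \big((A^\top w)_i+by_i\big)=\min\{\|Au\|:u\in\mathcal U,\ \|u\|_1=1\}. \tag{4}
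$$
Hence the data are separable exactly when $\ker A\cap\mathcal U=\{0\}$. For positive definite $S$ and $W$, put
$$
\Theta(S,W)=\mathbb E\max_{u\in\mathcal U}\{2\langle\zeta,u\rangle-u^\top Wu\},\qquad \zeta\sim\mathcal N(0,S). \tag{5}
$$
Then $\delta=\Theta(K,K)$ is the *statistical dimension* of $K^{1/2}\mathcal U$, that is, the mean squared length of the projection of a standard Gaussian vector onto this cone. If the rows of $A$ were Gaussian, the threshold would be $k\approx\delta$.

The same answer is plausible for nonlinear neurons because each neuron adds one squared linear form to $\|Au\|^2$. Its effect on a smooth convex minimum is governed by a second moment and a concentrated quadratic form, and both are determined by $K$. Further arguments are needed to pass from such minima to exact feasibility.

For manifolds, $K$ is close to a multiple of the signed Gram matrix of the preceding layer plus a block-diagonal matrix. This lets us remove the layers one at a time.

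## III. Technical Assumptions

**Assumption 1 (Activation Function).** The function $\sigma$ is measurable, grows at most linearly, and is not almost everywhere affine. For standard Gaussian $Z$, we have $\mathbb E\sigma(Z)=0$ and $\mathbb E\sigma(Z)^2=1$.

The normalization is no restriction in the last layer, since the readout has a bias. In the hidden layers, centering is part of the model. The Hermite expansion gives $\kappa(\rho)=\sum_{j\ge1}\mu_j^2\rho^j$, with $\sum_j\mu_j^2=1$ and infinitely many $\mu_j\neq0$. We write $\mu=|\mu_1|<1$.

**Assumption 2 (Deterministic Data).** There are constants $p,\theta>0$, independent of $N$, such that:

- (a) the Gram matrix $Q$ of the unit vectors $x_i$ satisfies $\|Q\|\le p$;
- (b) $|\langle x_i,x_{i'}\rangle|\le1-\theta$ for $i\ne i'$;
- (c) each label occurs at least $\theta N$ times.

**Assumption 3 (Manifold Model).** The depth $L$ and the nonempty compact shape $\mathcal S$ are fixed, and $\mathcal S$ lies in an open hemisphere. The $U_i$ are independent and uniformly distributed among matrices with orthonormal columns. The labels are deterministic, and the fraction of positive labels tends to $\pi_+\in(0,1)$. With $d_0=d$, we have $d_l/n\to\tau_l\in(0,\infty)$ for $0\le l<L$. If $L>1$ or $\mathcal S$ is infinite, then $\sigma$ is Lipschitz.

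We write "w.h.p." for "with probability tending to one". Positive constants $c,C$ do not depend on $n$ or $N$.

## IV. Precise Analysis of the Critical Width

### A. Deterministic Data

Let $\|u\|_K^2=u^\top Ku$, and let $\Gamma=\min\{\|u\|_K:u\in\mathcal U,\|u\|_1=1\}$. This is the maximum margin at infinite width.

**Theorem 1 (Critical Width).** *Under Assumptions 1 and 2, $k^\star/\delta\to1$ in probability as $N\to\infty$. Moreover, for fixed $\varepsilon>0$ and $\delta+\varepsilon N\le k\le N/\varepsilon$, the maximum margin satisfies*
$$
\min_{u\in\mathcal U,\ \|u\|_1=1}\|Au\|\ \ge\ \big(\sqrt k-\sqrt\delta-o_P(\sqrt N)\big)\,\Gamma. \tag{6}
$$

The theorem holds along every sequence of admissible data sets, so it is uniform over them. We may therefore apply it conditionally to random data.

### B. Manifold Capacity

Suppose first that $\mathcal S$ has $m$ points. Define $m\times m$ matrices by
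$$
\rho_0(s,s')=\langle s,s'\rangle,\qquad \rho_l=\kappa(\rho_{l-1}),\qquad R_0=\rho_0,\qquad R_l=\rho_l-\mu^2\rho_{l-1}, \tag{7}
$$
where $\kappa$ acts entrywise. Thus $R_l$ is the covariance created within one manifold by the nonlinear part of layer $l$. For positive definite $\Sigma$ and $P$, let
$$
M(\Sigma,P)=\inf_{b\in\mathbb R}\ \mathbb E\max_{u\in\mathbb R^m_+}\{2\langle\nu+Yb\mathbf 1,u\rangle-u^\top Pu\}. \tag{8}
$$
Here $\nu\sim\mathcal N(0,\Sigma)$, and $Y$ is an independent sign with $\mathbb P(Y=1)=\pi_+$.

Given positive numbers $a_l,q_l$ for $0\le l<L$, set $\bar a_l=\prod_{j=l}^{L-1}a_j$ and $\bar q_l=\prod_{j=l}^{L-1}q_j$, with $\bar a_L=\bar q_L=1$. Put
$$
\Sigma_a=\sum_{l=0}^L\mu^{2(L-l)}\bar a_l^2R_l,\qquad P_q=\sum_{l=0}^L\mu^{2(L-l)}\bar q_lR_l,
$$
and define
$$
\Delta(\mathcal S)=\inf_{a_{L-1}}\sup_{q_{L-1}}\cdots\inf_{a_0}\sup_{q_0}\Big\{M(\Sigma_a,P_q)+\sum_{l=0}^{L-1}\tau_l\frac{\bar a_{l+1}^2}{\bar q_{l+1}}(1-q_l)\Big(1-\frac{a_l^2}{q_l}\Big)\Big\}. \tag{9}
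$$
For an infinite shape, let $\Delta(\mathcal S)$ be the supremum of $\Delta(\mathcal T)$ over its finite subsets $\mathcal T$.

**Theorem 2 (Manifold Capacity).** *Under Assumptions 1 and 3, we have $0<\Delta(\mathcal S)<\infty$ and $k^\star/n\to\Delta(\mathcal S)$ in probability. The capacity is therefore $1/\Delta(\mathcal S)$.*

### C. Wide Layers and Large Expansions

**Corollary 1 (Limiting Formulas).** *For a finite shape, let $\Delta_{\rm wide}=M(\rho_L,\rho_L)$ and $\Delta_{\rm exp}=M(R_L,R_L)$.*

- *(a) As $\min_l\tau_l\to\infty$, we have $\Delta\to\Delta_{\rm wide}$.*
- *(b) For a constant $C$ independent of all the $\tau_l$,*
$$
(1-C\sqrt{\tau_{L-1}})\,\Delta_{\rm exp}\le\Delta\le\Delta_{\rm exp}+\tau_{L-1}.
$$

The number $1/\Delta_{\rm wide}$ is the capacity formula of [2], in dual form, applied to the geometry of a single output manifold. In (b), small $\tau_{L-1}$ means that the last layer is much wider than its input.

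## V. Examples

Take $\pi_+=1/2$. The expectation in (8) is then even and convex in $b$, so $b=0$ is optimal.

### A. Single Points

For $m=L=1$, the objective in (9) is
$$
\frac{\mu^2a^2+1-\mu^2}{2(\mu^2q+1-\mu^2)}+\tau_0(1-q)(1-a^2/q).
$$
It equals $1/2$ at $q=a^2$ and is concave in $1/q$. By the intermediate value theorem, $q=a^2$ is stationary for some $a\in(0,1]$. Thus $\Delta=1/2$, in agreement with Cover's theorem.

### B. Pairs and Threshold Units

A planar cone of angle $\varphi$ has statistical dimension $1/2+\varphi/\pi$. For $L=1$, the sign activation, and two points with correlation $1/2$, this gives
$$
\Delta_{\rm wide}=\frac12+\frac1\pi\arccos\frac13\approx0.892,\qquad \Delta_{\rm exp}=\frac12+\frac1\pi\arccos\frac{\pi-3}{3(\pi-2)}\approx0.987.
$$

### C. An Unbounded Gap

Let $L=1$, let $\mathcal S$ consist of $m$ points on an open half circle, and let $\sigma(t)$ be proportional to $t+\eta\sin(\omega t)$. Then $R_1$ is proportional to $\sinh(\omega^2\rho_0)-\omega^2\rho_0$, entrywise. Hence $\Delta_{\rm exp}$ does not depend on $\eta>0$ and tends to $m/2$ as $\omega\to\infty$.

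On the other hand, $\|u\|_1\le C\|\sum_su_ss\|$ for $u\ge0$. Therefore $\Delta_{\rm wide}\le\mathbb E(\|g\|+C\|\nu\|_\infty/\mu)^2$, where $g\sim\mathcal N(0,I_2)$ and $\nu\sim\mathcal N(0,R_1)$. This bound tends to $2$ as $\eta\to0$. Since $m$ is arbitrary, the single-manifold formula can overestimate the capacity by any factor.

## VI. Technical Details: Analysis of the Critical Width

### A. Comparison Tools

We use standard concentration and covering inequalities freely [24], [25], together with three further results.

**(T1) Gaussian min-max theorem** [8], [22, Theorem II.1(i)]. Let the matrix $G$ and vectors $g,g'$ have independent standard Gaussian entries. Fix $J\succeq0$ and a continuous function $F$, and set
$$
X=\langle v,GJu\rangle+F(v,u),\qquad X'=\|v\|\langle g,Ju\rangle+\|Ju\|\langle g',v\rangle+F(v,u).
$$
For $v,u$ ranging over compact sets and every $t$,
$$
\mathbb P(\min_v\max_uX<t)\le2\,\mathbb P(\min_v\max_uX'\le t),
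$$
$$
\mathbb P(\max_u\min_vX>t)\le2\,\mathbb P(\max_u\min_vX'\ge t).
$$
The second inequality is the first applied to $-X$ with the variables exchanged. A singular $J$ is handled by approximation.

**(T2) Gaussian decoupling** [26, Theorem 1]. Let $g_i$ be jointly Gaussian vectors, each standard, with joint covariance at most $pI$. Then $\mathbb E\prod_iF_i(g_i)\le\prod_i(\mathbb EF_i(g_i)^p)^{1/p}$ for nonnegative measurable $F_i$. In particular, a sum of centered sub-Gaussian functions of the individual $g_i$ is sub-Gaussian. Its variance proxy is $p$ times the sum of their proxies.

**(T3) Matrix deviation** [27]. Let $B$ have $k$ independent isotropic rows of bounded sub-Gaussian norm, and let $T$ be bounded. With probability at least $1-2e^{-t^2}$,
$$
\sup_{z\in T}\big|\|Bz\|-\sqrt k\|z\|\big|\le C\Big(\mathbb E\sup_{z\in T}|\langle g,z\rangle|+t\sup_{z\in T}\|z\|\Big).
$$

We also need some elementary properties of $\Theta$. It depends only on the restrictions of its two quadratic forms to $y^\perp$. It is nondecreasing in $S$ by Jensen's inequality, it is nonincreasing in $W$, and
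$$
\Theta(sS,wW)=(s/w)\,\Theta(S,W). \tag{10}
$$
The function $M$ has the same monotonicity and scaling, and is therefore continuous.

Suppose that the spectra of $S$ and $W$ lie in a fixed compact subset of $(0,\infty)$. By (10), an $o(1)$ perturbation in operator norm changes $\Theta$ by $o(N)$. Also, the maximum in (5) has variance $O(N)$ by the Gaussian Poincaré inequality, since its gradient in $\zeta$ is twice the maximizer.

### B. Proof of Theorem 1

#### 1) Regularity of the Feature Matrix

**Lemma 1 (Row Properties).** *Let $\psi$ be a row of $A$, or let $\psi\sim\mathcal N(0,K)$. Then:*

- *(a) $cI\preceq K\preceq pI$ and $cN\le\delta\le N$;*
- *(b) $\mathbb Ee^{\langle\psi,u\rangle}\le e^{C\|u\|^2}$ for every $u$;*
- *(c) $\mathbb E|\psi^\top H\psi-\operatorname{tr}HK|=o(N)$, uniformly over symmetric $H$ with $\|H\|\le1$.*

*Proof.* Up to conjugation by the label signs, $K=\sum_j\mu_j^2Q^{\circ j}$, where $\circ$ denotes the entrywise power. The Schur product theorem gives $0\preceq Q^{\circ j}\preceq pI$. For $j\ge2$,
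$$
\sum_{i'\ne i}|Q_{ii'}|^j\le(1-\theta)^{j-2}(Q^2)_{ii}\le p(1-\theta)^{j-2}.
$$
A sufficiently large $j$ with $\mu_j\ne0$ therefore gives $K\succeq\mu_j^2I/2$.

Pairing points with opposite labels shows that $\mathcal U$ contains an orthant of dimension at least $\theta N$. Hence $\Theta(I,I)\ge\theta N/2$, and (10) gives $\delta\ge cN$. The bound $\delta\le N$ is immediate. Part (b) follows from (T2).

Part (c) is standard for Gaussian rows. For a row of $A$, choose a Lipschitz $\tilde\sigma$ within $\eta\le1$ of $\sigma$ in Gaussian $L^2$. The corresponding row $\tilde\psi$ is a $\sqrt p\operatorname{Lip}(\tilde\sigma)$-Lipschitz function of the weight vector. The Poincaré inequality gives $\operatorname{Var}(\tilde\psi^\top H\tilde\psi)=O_\eta(N)$. By Cauchy–Schwarz, $\mathbb E|\psi^\top H\psi-\tilde\psi^\top H\tilde\psi|\le3\eta N$. Let $N\to\infty$ and then $\eta\to0$. ∎

**Lemma 2 (Spread of Dual Vectors).** *Fix $\varepsilon>0$ and let $\varepsilon N\le k\le N/\varepsilon$. Then $\mathbb E\|A\|^2\le CN$. W.h.p., $\|A\|\le C\sqrt N$ and*
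$$
\tfrac12\sqrt k\,\|u\|_K\le\|Au\|+C\|u\|_1\qquad\text{for all }u\in\mathbb R^N. \tag{11}
$$

*Proof.* By Lemma 1, (T3) applies to $AK^{-1/2}$, and it gives the norm bounds. Let $T_\beta=\{u:\|u\|\le1,\|u\|_1\le\beta\sqrt N\}$. Truncating the coordinates of $g$ at level $t$ shows that
$$
\mathbb E\sup_{u\in T_\beta}\langle g,u\rangle\le\big(t\beta+(\mathbb EZ^2\mathbf 1_{|Z|>t})^{1/2}\big)\sqrt N.
$$
The coefficient can be made arbitrarily small. By Sudakov–Fernique, replacing $T_\beta$ by $K^{1/2}T_\beta$ costs at most a factor $\sqrt p$. Thus, for small fixed $\beta$, (T3) gives $\|Au\|\ge\frac12\sqrt k\|u\|_K$ whenever $\|u\|_1\le\beta\sqrt N\|u\|$, w.h.p. For all other $u$, the left side of (11) is at most $C\|u\|_1$. ∎

#### 2) Universality of Penalized Minima

Let $A^G=GK^{1/2}$, where $G$ is a standard Gaussian $k\times N$ matrix.

**Lemma 3 (Row Replacement).** *Fix $\varepsilon,\lambda\in(0,1)$. Let $\varepsilon N\le k\le N/\varepsilon$ and $\lambda I\preceq\Pi\preceq\lambda^{-1}I$. Let $(\xi,h)\in\mathbb R^k\times\mathbb R^N$ be independent of $A$ and $A^G$, with coordinates whose fourth moments are uniformly bounded. Define*
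$$
\mathcal E(A)=\mathbb E_{\xi,h}\min_{u\in\mathcal U}\big\{\|Au/\sqrt N-\xi\|^2+u^\top\Pi u-2\langle h,u\rangle\big\}.
$$
*Then $\mathcal E(A)-\mathcal E(A^G)=o_P(N)$.*

The proof is in Appendix A.

To analyze $A^G$, apply (T1) with $F=0$ and $J=K^{1/2}$, on the sets $\|v\|=1$ and $\{u\in\mathcal U:\|u\|_K=1\}$. Both auxiliary values equal $\max_u\langle g,Ju\rangle-\|g'\|$. By Gaussian concentration, this is $\sqrt\delta-\sqrt k+O_P(1)$. Consequently, w.h.p.,
$$
\|A^Gu\|\ge(\sqrt k-\sqrt\delta-N^{1/4})\|u\|_K\qquad\text{for all }u\in\mathcal U, \tag{12}
$$
$$
\{A^Gu:u\in\mathcal U,\|u\|_K\le1\}\supseteq\{v:\|v\|\le\sqrt\delta-\sqrt k-N^{1/4}\}. \tag{13}
$$
The inclusion follows by comparing support functions.

#### 3) Separability Above the Threshold

Let $\delta+\varepsilon N\le k\le N/\varepsilon$, and put $t=(\sqrt k-\sqrt\delta)\Gamma$. Lemma 1(a) and Assumption 2(c) give $\Gamma\asymp N^{-1/2}$, so $t\asymp1$.

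Use Lemma 3 with $\xi=0$, $h=\mathbf 1$ and $\Pi=\lambda I$. By (12), $\mathcal E(A^G)\ge-N(t^{-2}+o_P(1))$, and the same bound follows for $\mathcal E(A)$. Optimizing along each ray of $\mathcal U$ yields
$$
\|Au\|^2+\lambda N\|u\|^2\ge(t^2-o_P(1))\|u\|_1^2\qquad\text{for all }u\in\mathcal U.
$$
By (11), $N\|u\|^2\le C(\|Au\|^2+\|u\|_1^2)$, with $C$ independent of $\lambda$. Since $\lambda$ is arbitrary, (6) follows. By (4), we obtain $k^\star\le\delta+\varepsilon N+1$ w.h.p. for every small $\varepsilon$.

#### 4) Nonseparability Below the Threshold

Let $k=\lfloor\delta-3\varepsilon N\rfloor$, with $\varepsilon$ small. We first consider a wider layer and show that its set of separators is thin. Deleting random neurons will then eliminate this set.

Let $A$ have $k'=k+\lceil\varepsilon N\rceil$ rows, so that $\varepsilon N\le k'\le\delta-\varepsilon N$ for large $N$. Every normalized separating weight vector belongs to
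$$
V=\{w\in\mathbb R^{k'}:\|w\|=1,\ \langle w,Au\rangle\ge0\text{ for all }u\in\mathcal U\}.
$$
Use Lemma 3 with standard Gaussian $\xi$, $h=0$ and $\Pi=\lambda I$. By (13), w.h.p. every $\xi$ can be written as $A^Gu/\sqrt N$ with $u\in\mathcal U$ and $\|u\|\le C\|\xi\|$. Hence $\mathcal E(A)\le C\lambda N+o_P(N)$, with $C$ independent of $\lambda$.

For $w\in V$ and $u\in\mathcal U$, we have $-\langle w,\xi\rangle\le\|Au/\sqrt N-\xi\|$. The Gaussian width of $V\cup\{0\}$ is therefore at most $\sqrt{\mathcal E(A)}$. Since $\lambda$ is arbitrary, this width is $o_P(\sqrt N)$. By Sudakov minoration, for each fixed $\eta>0$,
$$
V\text{ contains an }\eta\text{-net of itself of size at most }\exp(o_P(N)). \tag{14}
$$

**Lemma 4 (No Sparse Separators).** *There are $\beta,r>0$ such that, w.h.p., every $w\in V$ has at least $\beta N$ coordinates of magnitude at least $r/\sqrt N$.*

*Proof.* Fix a unit vector $w$. Each $(A^\top w)_i$ has mean zero, variance one and bounded fourth moment. Its negative part thus has mean bounded away from zero. Paley–Zygmund gives $\mathbb P((A^\top w)_i\le-c_1)\ge c_1$.

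This event depends only on $(\langle f_j,x_i\rangle)_{j\le k'}$, and these vectors have joint covariance $Q\otimes I\preceq pI$. By (T2), with probability at least $1-2e^{-c_2N}$, it occurs for at least $\lceil c_1\theta N/2\rceil$ indices in each class. Let $u$ be the indicator of exactly that many such indices from each class. Then $u\in\mathcal U$ and $\langle w,Au\rangle\le-c_3\sqrt N\|u\|$.

On the event $\|A\|\le C\sqrt N$, it follows that no point of $V$ lies within $3r$ of $w$, for a small constant $r<1$. The unit vectors with at most $\beta N$ nonzero coordinates have an $r$-net of size at most $(3e/(\beta r))^{\beta N}$. For small $\beta$, this is at most $e^{c_2N/2}$, so the conclusion holds on the whole net w.h.p.

Suppose that $w\in V$ has fewer than $\beta N$ coordinates of magnitude at least $r/\sqrt N$. Zeroing the others moves it by at most $r$, because $k'\le N$. Normalizing and passing to the net move it by at most $2r$ more. This is a contradiction. ∎

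Choose a uniformly random set $I$ of $\lceil\varepsilon N\rceil$ neurons, independently of $A$, and condition on $A$ satisfying Lemma 4. For a fixed $w\in V$, the set $I$ contains at least $\varepsilon\beta N/2$ of its large coordinates with probability at least $1-e^{-cN}$. In that case $\|w_I\|\ge r\sqrt{\varepsilon\beta/2}=:2\eta$.

A union bound over the net in (14) shows that, w.h.p., no element of $V$ vanishes on $I$. Thus the remaining $k$ neurons do not separate the data. They have the same distribution as the first $k$ neurons, so $k^\star>k$ w.h.p. Since $\delta\ge cN$ and $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

### C. Proof of Theorem 2 for Finite Shapes

Let $N=nm$, and repeat each label $m$ times in $y$. The entries of $R_L$ are given by a power series in $\langle s,s'\rangle$ with nonnegative coefficients, infinitely many of them positive. The hemisphere condition excludes antipodal points, so $\rho_0^{\circ j}\to I$. Hence $R_L\succ0$. The other $R_l$ are positive semidefinite.

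#### 1) Splitting the Kernel

Let $x^l_{is}$ be the image of $U_is$ at layer $l$. Let $Q_l$ and $K_{l+1}$ have entries $y_iy_j\langle x^l_{is},x^l_{js'}\rangle$ and $y_iy_j\kappa(\langle x^l_{is},x^l_{js'}\rangle)$, respectively. Set $K_0=I_n\otimes R_0$. For $1\le l<L$, let $A_l$ be the matrix (3) of layer $l$.

**Lemma 5 (Kernel Splitting).** *For $0\le l<L$, the points $x^l_{is}$ satisfy Assumption 2 w.h.p., with fixed constants. There is a matrix $A_0$ with $d$ independent $\mathcal N(0,K_0)$ rows such that, in operator norm,*
$$
Q_l=A_l^\top A_l/d_l+o_P(1),\qquad K_{l+1}=\mu^2Q_l+I_n\otimes R_{l+1}+o_P(1).
$$
*The second relation is between quadratic forms on $y^\perp$.*

The proof is in Appendix B. By Theorem 1, it remains to find the limit of $\Theta(K_L,K_L)/n$.

#### 2) Removing One Layer

For $K\succeq0$, scalars $a,q>0$ and $m\times m$ matrices $\Sigma,P\succ0$, define
$$
T(K;a,q,\Sigma,P)=\Theta(a^2K+I_n\otimes\Sigma,\ qK+I_n\otimes P).
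$$

**Lemma 6 (Layer Removal).** *Fix $\Sigma,P$ and suppress them from the notation. Suppose that $\|K\|\le C$ w.h.p. and that $T(K;a,q)/n$ converges in probability to a deterministic $t(a,q)$ for all $a,q>0$. Let $G$ be an independent standard Gaussian $d'\times N$ matrix with $d'/n\to\tau>0$, and put $Q=K^{1/2}G^\top GK^{1/2}/d'$. Then, in probability,*
$$
\frac{T(Q;a,q)}n\to\inf_{\alpha>0}\sup_{\beta>0}\Big\{\tau\frac{a^2}q(1-\beta)\Big(1-\frac{\alpha^2}\beta\Big)+t(a\alpha,q\beta)\Big\}. \tag{15}
$$

*Proof.* Let $\widehat T$ denote the random maximum whose conditional expectation is $T$. The variance bound after (10) gives $\widehat T-T=o_P(n)$.

Write $z=K^{1/2}u$ and $F(u)=2\langle\nu,u\rangle-u^\top(I_n\otimes P)u$, with $\nu\sim\mathcal N(0,I_n\otimes\Sigma)$. For an independent standard Gaussian $f\in\mathbb R^{d'}$, completing the square gives
$$
\widehat T(Q;a,q)=\max_{u\in\mathcal U}\min_v\Big\{\frac{\|af-v\|^2}q+\frac{2\langle v,Gz\rangle}{\sqrt{d'}}+F(u)\Big\}.
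$$
The objective is strongly convex in $v$ and strongly concave in $u$. W.h.p. its saddle point has $\|u\|\le C\sqrt n$, and hence $\|v\|=\|af-qGz/\sqrt{d'}\|\le C\sqrt n$. For all sufficiently large constants $B$ and $B'$, we may therefore impose $\|v\|\le aB\sqrt{d'}$ and $\|u\|\le B'\sqrt n$. We may also exchange the minimum and the maximum.

Apply both inequalities of (T1), conditionally on $K,f,\nu$. The auxiliary objective $X'$ satisfies
$$
\max_u\min_vX'\ \le\ \inf_{0<\alpha\le B}\ \max_u\ \min_{\|v\|=a\alpha\sqrt{d'}}X'\ \le\ \min_v\max_uX'. \tag{16}
$$
It thus suffices to find the limit of the middle expression divided by $n$.

The vectors $f/\sqrt{d'}$ and $g'/\sqrt{d'}$ are asymptotically orthonormal. Up to a uniform $o_P(n)$ error, the innermost minimum is therefore
$$
\frac{a^2d'}q(1+\alpha^2)-2a\alpha\sqrt{d'}\sqrt{\frac{a^2d'}{q^2}+\|z\|^2}+2a\alpha\langle g,z\rangle+F(u).
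$$
By the arithmetic–geometric mean inequality, this equals
$$
\sup_{\beta>0}\Big\{\frac{a^2d'}q\Big(1+\alpha^2-\beta-\frac{\alpha^2}\beta\Big)+2a\alpha\langle g,z\rangle-q\beta\|z\|^2+F(u)\Big\}.
$$
The expression is nonincreasing for $\beta\ge\alpha$, so we may take $\beta\le B$.

Choose $B'$ large compared with $B$. W.h.p., maximizing the last three terms over $u$ then gives $\widehat T(K;a\alpha,q\beta)$ for all $(\alpha,\beta)\in(0,B]^2$. Divided by $n$, this function is Lipschitz in $(\alpha,\beta)$ with a constant that is bounded w.h.p. Its pointwise convergence is therefore uniform.

This proves (15) with the restriction $\alpha\le B$. The conclusion holds for every sufficiently large $B$, so the restriction can be dropped. ∎

#### 3) Iterating over the Layers

For block-diagonal arguments, introduce a multiplier $b$ for the constraint $\langle y,u\rangle=0$. The maximum in (5) becomes the minimum over $b$ of a sum of $n$ independent convex functions. Their average converges pointwise to the expectation in (8), which is coercive in $b$ because $0<\pi_+<1$. Convexity gives convergence of the minima. With the variance bound, this yields
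$$
\Theta(I_n\otimes\Sigma,I_n\otimes P)/n\to M(\Sigma,P). \tag{17}
$$

If $\mu=0$, Lemma 5 and (17) give the limit $M(R_L,R_L)$. This agrees with (9), since $\inf_a\sup_q(1-q)(1-a^2/q)=0$. Assume from now on that $\mu>0$.

For $l\ge1$, completing the square gives
$$
T(A_l^\top A_l/d_l;a,q,\Sigma,P)=\frac{a^2d_l}q-\frac{qN}{d_l}\,\mathcal E(A_l),
$$
where $\mathcal E$ is defined with
$$
\xi=\frac aq\sqrt{\frac{d_l}N}\,f,\qquad h=\frac{d_l}{qN}\,\nu,\qquad \Pi=\frac{d_l}{qN}\,I_n\otimes P.
$$
Conditionally on the preceding layers, Lemma 3 lets us replace $A_l$ by a Gaussian matrix with row covariance $K_l$. The matrix $A_0$ is already Gaussian.

We now obtain by induction that $T(K_l;\cdot)/n$ and $T(Q_l;\cdot)/n$ have deterministic limits $t_l$ and $t'_l$. By (17),
$$
t_0(a,q,\Sigma,P)=M(\Sigma+a^2R_0,P+qR_0).
$$
Lemma 6 expresses $t'_l$ through $t_l$ by (15), with $\tau=\tau_l$. Lemma 5 gives
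$$
t_{l+1}(a,q,\Sigma,P)=t'_l(\mu a,\ \mu^2q,\ \Sigma+a^2R_{l+1},\ P+qR_{l+1}).
$$
It also gives $\Theta(K_L,K_L)/n\to t'_{L-1}(\mu,\mu^2,R_L,R_L)$.

Unroll this recursion, writing $(a_l,q_l)$ for $(\alpha,\beta)$ at layer $l$. The scalar arguments of $t'_l$ are $\mu^{L-l}\bar a_{l+1}$ and $\mu^{2(L-l)}\bar q_{l+1}$, and the result is (9). The limit is positive by Lemma 1(a). ∎

### D. Proof of Corollary 1

If $\mu=0$, all three quantities coincide. Let $\mu>0$, and note that $\sum_{l\le j}\mu^{2(j-l)}R_l=\rho_j$.

*(a)* Taking every $a_l=1$ gives the objective
$$
M(\rho_L,P_q)-\sum_l\tau_l(1-q_l)^2/\bar q_l.
$$
The first term is at most $M(\rho_L,R_L)$. As $\min_l\tau_l\to\infty$, a nonnegative objective forces $q_{L-1},\dots,q_0$ to tend to one, successively. Hence $\limsup\Delta\le\Delta_{\rm wide}$.

Conversely, the choices $q_l=a_l$ give $M(\Sigma_a,P_q)+\sum_l\tau_l\bar a_{l+1}(1-a_l)^2$. All these terms are nonnegative, and a bounded sum forces every $a_l\to1$. Hence $\liminf\Delta\ge\Delta_{\rm wide}$.

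*(b)* Write $\tau=\tau_{L-1}$ and $a=a_{L-1}$. Take all the other $a_l$ equal to one. The objective is then at most $M(R_L+\mu^2a^2\rho_{L-1},R_L)+\tau(1-a)^2$. Letting $a\to0$ proves the upper bound.

For the lower bound, take $q_{L-1}=q\le1$ and all the other $q_l$ equal to one. The objective is at least $M(\Sigma_a,P_q)-\tau a^2/q$. Here $\Sigma_a\succeq R_L+\mu^2a^2R_{L-1}$ and $P_q\preceq(1+Cq)R_L$, so $M(\Sigma_a,P_q)\ge\Delta_{\rm exp}/(1+Cq)$. Restricting $u$ in (8) to one coordinate also gives $M(\Sigma_a,P_q)\ge ca^2$. For $\tau\le cq$, it follows that
$$
\Delta\ge\frac{1-\tau/(cq)}{1+Cq}\,\Delta_{\rm exp}.
$$
Take $q=\sqrt\tau$ when $\tau$ is small. For other $\tau$, the claim is trivial after increasing $C$. ∎

### E. Proof of Theorem 2 for Infinite Shapes

Choose a unit vector $e$ with $\min_{s\in\mathcal S}\langle e,s\rangle>0$, and a positive coefficient $c_j$ of the power series defining $R_L$. For finitely supported $u\ge0$,
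$$
u^\top R_Lu\ge c_j\Big\|\sum_su_ss^{\otimes j}\Big\|^2\ge c_j\Big(\sum_su_s\langle e,s\rangle^j\Big)^2\ge2c_0^2\|u\|_1^2. \tag{18}
$$
The constant $c_0>0$ does not depend on the support.

On any finite subset $\mathcal T$, it follows that $M(R_L,R_L)\le C\,\mathbb E\max_{s\in\mathcal T}\nu_s^2$, where $\nu\sim\mathcal N(0,R_L)$. Moreover,
$$
\mathbb E(\nu_s-\nu_{s'})^2\le2(1-\rho_L(s,s'))\le\operatorname{Lip}(\sigma)^{2L}\|s-s'\|^2.
$$
Sudakov–Fernique and Gaussian concentration bound $\mathbb E\max_s\nu_s^2$ uniformly in $\mathcal T$. Corollary 1(b) therefore gives $\Delta=\Delta(\mathcal S)<\infty$.

Separating the manifolds requires separating their finite subsets, so $k^\star/n\ge\Delta-o_P(1)$. For the reverse inequality, fix $\varepsilon>0$ and let $k=\lceil(\Delta+\varepsilon)n\rceil$.

**Lemma 7 (Uniform Rounding).** *There is a constant $C_1$ with the following property. For each fixed $r\in(0,1/2]$, w.h.p., every matrix with columns $\phi(U_is_i)-\phi(U_is_i')$, where $s_i,s_i'\in\mathcal S$ and $\|s_i-s_i'\|\le r$, has operator norm at most $C_1\sqrt{rn}$.*

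The proof is in Appendix C.

Suppose that (2) is infeasible. The compact convex hulls of the two classes then intersect. Hence there are finitely supported $u_i\ge0$ on $\mathcal S$, with masses $z_i=\|u_i\|_1$ not all zero, such that
$$
\sum_iy_iz_i=0,\qquad \sum_iy_i\sum_su_i(s)\phi(U_is)=0.
$$
Move every atom to its nearest point in a fixed $r$-net $\mathcal T\subset\mathcal S$. This gives $u'\in\mathcal U$ for the finite shape $\mathcal T$, with $\|u'\|_1=\|z\|_1$. The vector $Au'$ is an average of matrices from Lemma 7 applied to $(y_iz_i)_i$. Therefore
$$
\|Au'\|\le C_1\sqrt{rn}\,\|z\|. \tag{19}
$$
By Lemma 5 and (18), w.h.p. every vector of $\mathcal U$ with block masses $z$ has $K_L$-norm at least $c_0\|z\|$. In particular, $\Gamma\ge c_0/\sqrt n$.

We use these facts at two resolutions. First choose $r_1$ with $C_1\sqrt{r_1}\le c_0\sqrt\varepsilon/4$. Combining (11) and (19) for this net gives
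$$
\sqrt n\,\|z\|\le C_2\|z\|_1,
$$
where $C_2$ depends on $r_1$. Next use a net of radius $r_2$. Since $\Delta(\mathcal T)\le\Delta$, the margin bound (6) and (19) give
$$
c_0\big(\sqrt{\Delta+\varepsilon}-\sqrt\Delta-o_P(1)\big)\|z\|_1\le\|Au'\|\le C_1C_2\sqrt{r_2}\,\|z\|_1.
$$
The constants $c_0,C_1,C_2$ do not depend on $r_2$, so a small fixed $r_2$ gives a contradiction. Thus (2) is feasible w.h.p., which completes the proof. ∎

## VII. Conclusion

We showed that the critical width of a random nonlinear layer on well-spread data is a statistical dimension determined by its kernel. We evaluated this dimension for manifolds passing through a random network of any fixed depth. The resulting capacity depends on the layer widths as well as on the geometry of a single output manifold. Our analysis is limited to proportional widths and centered hidden activations. Trained weights, and numbers of manifolds superlinear in the input dimension, remain open.

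## VIII. Appendix: Additional Technical Details

### A. Proof of Lemma 3: Row Replacement

Put $\Lambda^2=N+\|\xi\|^2+\|h\|^2$. Comparison with $u=0$ shows that every minimizer below has norm at most $C\Lambda$.

*Concentration.* Let $u^{(j)}$ be the minimizer with row $\psi_j$ omitted. Restoring this row increases the minimum by an amount between zero and $(\langle\psi_j,u^{(j)}\rangle/\sqrt N-\xi_j)^2$. This quantity has bounded second moment, by independence and Lemma 1(b). The Efron–Stein inequality gives variance $O(N)$ for both $\mathcal E(A)$ and $\mathcal E(A^G)$. It remains to compare their means.

*Smoothing.* For $B\ge1$, minimize over $y^\perp$ instead of $\mathcal U$, and add the penalty $B\sum_i(u_i)_-^3$. This cannot increase the minimum. The new minimizer satisfies $B\sum_i(u_i)_-^3\le C\Lambda^2$, so Hölder's inequality gives $\|u_-\|\le C\Lambda B^{-1/3}$.

We have $|\langle y,u_+\rangle|\le\sqrt N\|u_-\|$. Adding a nonnegative constant to $u_+$ on one class therefore gives a point of $\mathcal U$ within $(1+\theta^{-1/2})\|u_-\|$ of $u$. Hence smoothing changes the minimum by at most $C(1+\|A\|^2/N)\Lambda^2B^{-1/3}$. Its expectation is at most $CNB^{-1/3}$, and the same holds for $A^G$. It suffices to compare the smoothed problems for fixed $B$.

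*Replacing one row.* Change the rows from nonlinear to Gaussian one at a time. At step $j$, condition on $\xi,h$ and all other rows. Let $F_0$ be the smoothed objective without row $j$, and let $u_0$ be its minimizer. For $v\in y^\perp$, Taylor's formula gives
$$
F_0(u_0+v)-F_0(u_0)=v^\top Hv+E(v),
$$
where $H\succeq\lambda I$ on $y^\perp$ and
$$
|E(v)|\le B\sum_i|v_i|^3,\qquad \|\nabla E(v)\|^2\le9B^2\sum_iv_i^4.
$$
Let $H^+$ be the inverse on $y^\perp$, extended by zero. For an inserted row $\psi$, set
$$
r=\langle\psi,u_0\rangle/\sqrt N-\xi_j,\qquad \omega=\psi^\top H^+\psi/N.
$$
The quadratic $v^\top Hv+(r+\langle\psi,v\rangle/\sqrt N)^2$ has minimum $r^2/(1+\omega)$, attained at
$$
v^*=-\frac{rH^+\psi}{\sqrt N(1+\omega)}.
$$
The true objective is $2\lambda$-strongly convex, and its gradient on $y^\perp$ at $v^*$ has norm at most $\|\nabla E(v^*)\|$. The increase $\mathcal I(\psi)$ of the minimum therefore satisfies
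$$
\Big|\mathcal I(\psi)-\frac{r^2}{1+\omega}\Big|\le B\sum_i|v_i^*|^3+\frac{9B^2}{4\lambda}\sum_i|v_i^*|^4.
$$

Let $s=1+|\xi_j|+\|u_0\|/\sqrt N$. By Lemma 1(b), $r/s$ and every coordinate of $H^+\psi$ have bounded sub-Gaussian norm. The right side thus has conditional mean $O(s^4/\sqrt N)$.

Put $\bar\omega=\operatorname{tr}(H^+K)/N$. Replacing $\omega$ by $\bar\omega$ changes the conditional mean by at most
$$
(\mathbb Er^4)^{1/2}\big(\mathbb E\min\{1,|\omega-\bar\omega|\}^2\big)^{1/2}=s^2o(1),
$$
by Lemma 1(c). For either row distribution, we conclude that
$$
\mathbb E_\psi\mathcal I(\psi)=\frac{u_0^\top Ku_0/N+\xi_j^2}{1+\bar\omega}+s^4o(1),
$$
uniformly in the conditioning. Since $\mathbb Es^4\le C$, the $k=O(N)$ replacements change the expected minimum by $o(N)$. Finally, let $B\to\infty$. ∎

### B. Proof of Lemma 5: Kernel Splitting

*Gram matrices.* Write $U_i=G_i(G_i^\top G_i)^{-1/2}$, with independent standard Gaussian $G_i\in\mathbb R^{d\times D}$. Let $A_0$ have columns $y_iG_is$. Since $\max_i\|G_i^\top G_i/d-I\|\to0$ in probability and $\|[G_1,\dots,G_n]\|\le C\sqrt n$ w.h.p., the first relation holds for $l=0$. Inner products between different manifolds tend to zero uniformly.

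For unit vectors $x,x'$, the quantity $\langle\sigma(F_lx),\sigma(F_lx')\rangle/d_l$ is an average of independent subexponential variables with mean $\kappa(\langle x,x'\rangle)$. Also, $|\kappa(\rho)|\le|\rho|$. Bernstein's inequality and a union bound give the following facts by induction, w.h.p. and uniformly over the data:

- the denominator in (1) is $(1+o(1))\sqrt{d_l}$, and the points $x^l_{is}$ are unit vectors;
- inner products within a manifold equal $\rho_l(s,s')+o(1)$;
- inner products between manifolds are $o(1)$.

At each step, Lemma 2 gives $\|A_l\|\le C\sqrt n$. This proves the first relation and Assumption 2.

*Moments.* Let $x,x'$ be the images at layer $l$ of two independent uniform unit inputs. Averaging also over the weights, we have
$$
\mathbb E\langle x,x'\rangle^8=O(n^{-4}). \tag{20}
$$
This is standard for $l=0$. For the induction step, the preceding representations are unit vectors except with probability $e^{-cn}$. The new inner product is at most four times the above empirical average in absolute value. The centered average has eighth moment $O(n^{-4})$, and its mean is bounded by the absolute value of the preceding inner product.

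*The kernel.* The diagonal blocks of $K_{l+1}-\mu^2Q_l$ tend uniformly to $R_{l+1}$. Off these blocks, the entries are, up to signs, $\mu_2^2\langle x,x'\rangle^2+O(|\langle x,x'\rangle|^3)$. By (20), the cubic remainder has expected squared Frobenius norm $O(1/n)$.

For the quadratic term, condition on the weights. The manifolds are then independent, and all their points have a common law. Put $\Omega=\mathbb E_xxx^\top$ and
$$
\chi(x,x')=\langle xx^\top-\Omega,\ x'x'^\top-\Omega\rangle,\qquad \gamma(x)=x^\top\Omega x-\tfrac12\|\Omega\|_F^2.
$$
Then $\langle x,x'\rangle^2=\chi(x,x')+\gamma(x)+\gamma(x')$. By (20) and Jensen's inequality, the conditional moments satisfy
$$
\|\Omega\|_F^2=O_P(n^{-1}),\qquad \mathbb E\chi^2=O_P(n^{-2}),\qquad \mathbb E\chi^4=O_P(n^{-4}).
$$
After the label signs are included, the full matrix with entries $\gamma(x)+\gamma(x')$ vanishes as a quadratic form on $y^\perp$. Its diagonal blocks have norm $O(\|\Omega\|_F)=o_P(1)$. It remains to bound the contribution of $\chi$.

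Let $\mathcal C$ be the covariance operator of $xx^\top$. It has the same nonzero eigenvalues as the integral operator with kernel $\chi$. W.h.p., $x$ is a $C$-Lipschitz function of the input. For symmetric $H$ with $\|H\|_F=1$, the Poincaré inequality on the sphere gives
$$
\operatorname{Var}(x^\top Hx)\le\frac Cd\,\mathbb E\|Hx\|^2\le\frac Cd\|\Omega\|_F.
$$
Hence $\|\mathcal C\|=O_P(n^{-3/2})$, and $\operatorname{tr}\mathcal C^4\le\|\mathcal C\|^2\,\mathbb E\chi^2=O_P(n^{-5})$.

Fix $s,s'$. Let $B_{ij}=\chi(x^l_{is},x^l_{js'})$ for $i\ne j$, and let $B_{ii}=0$. In the expansion of $\operatorname{tr}(BB^\top)^2$, each term with four distinct indices has conditional mean $\operatorname{tr}\mathcal C^4$. Each of the other $O(n^3)$ terms has conditional mean at most $\mathbb E\chi^4$, by Hölder's inequality. Thus $\|B\|^4=O_P(1/n)$. Summing over the $m^2$ pairs $(s,s')$ completes the proof. ∎

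### C. Proof of Lemma 7: Uniform Rounding

Condition on all weights. W.h.p., the weight matrices have norm $O(\sqrt n)$, so $\phi$ is $C\sqrt n$-Lipschitz.

Fix a unit $w\in\mathbb R^k$ and $s,s'\in\mathcal S$ with $\|s-s'\|\le t$. Put $x=U_i(s+s')/2$ and $v=U_i(s-s')/2$. Given $x$, the vector $v$ is uniform on a sphere of radius at most $t/2$ in $x^\perp$. The function
$$
v\mapsto\langle w,\phi(x+v)-\phi(x-v)\rangle
$$
is odd and $C\sqrt n$-Lipschitz. By concentration on the sphere, it is centered and sub-Gaussian with parameter $Ct$.

Now fix $n$ such pairs $(s_i,s_i')$. The resulting columns are independent. A union bound over $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^k$ shows that their matrix has norm at most $Ct(\sqrt n+h)$ with probability at least $1-e^{-h^2}$.

For $j\ge0$, let $\mathcal T_j\subset\mathcal S$ be a $2^{-j}r$-net of size at most $(3\cdot2^j/r)^D$. Apply the last bound to all choices $s_i\in\mathcal T_j$ and $s_i'\in\mathcal T_j\cup\mathcal T_{j+1}$ at distance at most $t=3\cdot2^{-j}r$. There are at most $\exp(Cn\log(2^{j+1}/r))$ choices. Taking $h^2=C'n\log(2^{j+1}/r)$ with $C'$ large makes all these bounds hold simultaneously, w.h.p.

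For arbitrary pairs at distance at most $r$, telescope both endpoints along their nearest points in the nets. The series converges because $\phi$ is continuous. The resulting operator norm is at most
$$
C\sqrt n\sum_{j\ge0}2^{-j}r\sqrt{\log(2^{j+1}/r)}\le C_1\sqrt{rn}.\qquad∎
$$
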